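# Abs-Normal NLPs and MPCCs as Linear Images of One Set: A Short Proof for Weak Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegerhorst-Schultchen, Kirches and Steinbach compared four formulations of a non-smooth program: an abs-normal NLP, its reformulation with absolute value slacks, and the two counterpart Mathematical Programs with Complementarity Constraints (MPCCs). They proved that the four qualifications of Abadie type are equivalent, that four implications hold for Guignard type, and that both types are preserved on branch problems. We derive all of this from one observation: the four feasible sets, with their tangent and linearized cones, are linear images of a single set and its two cones. The same observation decides the four converse implications they left open. One is true and three are false.

**Keywords.** Abs-normal form, complementarity constraints, Abadie and Guignard qualifications, stationarity.

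## 1 Introduction

We consider optimization problems

$$\min_t\ f(t)\quad\text{s.t.}\quad g(t)=0,\quad h(t)\ge 0,$$

whose constraints are given in *abs-normal form* [7],

$$g(t)=c_{\mathcal E}(t,|z|),\qquad h(t)=c_{\mathcal I}(t,|z|),\qquad z=c_{\mathcal Z}(t,|z|).$$

Here $D^t\subseteq\mathbb R^n$ and $D^{|z|}\subseteq\mathbb R^s$ are open, $f\in C^1(D^t,\mathbb R)$, and $c=(c_{\mathcal E},c_{\mathcal I},c_{\mathcal Z})\in C^1(D^t\times D^{|z|},\mathbb R^{m_1+m_2+s})$. One usually also requires that $D^{|z|}$ be symmetric and $\partial_2c_{\mathcal Z}$ strictly lower triangular. Neither property is needed below.

**Definition 1.1 (Linearized Absolute Value).** For vectors $a,d$ of equal length, $|d|_a$ is the vector with components $|d_i|$ if $a_i=0$ and $\operatorname{sign}(a_i)\,d_i$ otherwise.

We have $|a+\tau d|=|a|+\tau|d|_a$ for small $\tau>0$. Since the absolute value is Lipschitz continuous, it follows for $\tau_k\searrow0$ that

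$$a_k=a+\tau_kd+o(\tau_k)\quad\Longrightarrow\quad |a_k|=|a|+\tau_k|d|_a+o(\tau_k).\tag{1.1}$$

**Definition 1.2 (Tangent Cone and Dual Cone).** The *tangent cone* $\mathcal T(F,y)$ to a set $F$ at $y\in F$ consists of all $d$ for which there are $\tau_k\searrow0$ and $y_k\in F$ with $y_k=y+\tau_kd+o(\tau_k)$. The *dual* of a cone $K$ is $K^*=\{\eta:\eta^Td\ge0\text{ for all }d\in K\}$.

Directly from the definition, every linear map $A$ satisfies

$$A\,\mathcal T(F,y)\subseteq\mathcal T(AF,Ay).\tag{1.2}$$

### Literature

Absolute value slacks were introduced in [12], following an idea of Griewank. Hegerhorst-Schultchen, Kirches and Steinbach compared the resulting formulations with MPCCs under strong constraint qualifications in [10] and under weak ones in [11]. The main result of [11] is the system of relations proved in its Sections 2–4 and collected in its Figure 1. We know of no other proof of it. (For further details [11] refers to the thesis [9], which we have not consulted.)

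That proof treats the formulations pair by pair. It decomposes tangent cones into branches, using results of [4] on the MPCC side. It then builds homeomorphisms of cones by an analysis of five cases, constructs sequences separately for the slacks, and transfers dual vectors in five separate arguments.

We keep two ingredients of [11]: the substitution $z=u-v$, $|z|=u+v$, and the choice of slacks with fixed signs along a sequence [11, Theorem 2.15]. Lifting sequences to compute tangents to an image set is a standard device; see [1, Section 4.1], [2, Theorem 3.1] and [3, Section 22.2]. We use no result from these works.

### Contributions

We place one set above all four formulations and lift tangent vectors to it once (Lemma 3.4). All four Abadie conditions then become the same equation. The four Guignard conditions become the same test, applied to four classes of linear forms. The relations of [11] can be read off from this (Theorem 4.1), without a decomposition of tangent cones, homeomorphisms, or formulas for dual vectors.

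We also answer the open questions of [11]. The slack reformulation preserves MPCC-GCQ, which was considered unlikely there, and the other three converses fail. Finally, we obtain the optimality conditions of [11] under the weakest of the qualifications. These additions are not needed for Theorem 4.1.

### Structure

Section 2 defines the two abs-normal formulations. Section 3 defines their counterpart MPCCs and the common lifting. Section 4 proves the main theorem and decides the converses. Section 5 treats stationarity, and Section 6 concludes.

## 2 Abs-Normal Formulations and Their Branches

The definitions in this section and in Section 3.1 are those of [11], in shorter notation. Throughout, we fix a feasible point $(\hat t,\hat z)$ of (I-NLP) below and any slack $\hat w$ with $|\hat w|=c_{\mathcal I}(\hat t,|\hat z|)$. The set of active inequalities is $\mathcal A=\{i:\hat w_i=0\}$, and $c_{\mathcal A}$ denotes the corresponding part of $c_{\mathcal I}$. Derivatives of $c$ are taken at $(\hat t,|\hat z|)$, and we write

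$$c'(\delta t,\delta\zeta)=\partial_1c\,\delta t+\partial_2c\,\delta\zeta .$$

**Definition 2.1 (Abs-Normal NLP).** This is the problem

$$\min_{t,z}\ f(t)\quad\text{s.t.}\quad c_{\mathcal E}(t,|z|)=0,\quad c_{\mathcal I}(t,|z|)\ge0,\quad c_{\mathcal Z}(t,|z|)=z.\tag{I-NLP}$$

Its linearized cone at $(\hat t,\hat z)$ is given by

$$c_{\mathcal E}'(\delta t,|\delta z|_{\hat z})=0,\qquad c_{\mathcal A}'(\delta t,|\delta z|_{\hat z})\ge0,\qquad c_{\mathcal Z}'(\delta t,|\delta z|_{\hat z})=\delta z.$$

**Definition 2.2 (Abs-Normal NLP with Slacks).** This is the problem

$$\min_{t,w,z,z^w}\ f(t)\quad\text{s.t.}\quad c(t,|z|)=(0,|z^w|,z),\quad w=z^w.\tag{E-NLP}$$

Its linearized cone at $(\hat t,\hat w,\hat z,\hat w)$ is given by

$$c'(\delta t,|\delta z|_{\hat z})=(0,|\delta z^w|_{\hat w},\delta z),\qquad \delta w=\delta z^w.$$

**Definition 2.3 (Branch Problems).** A *branch* is a pair $\Sigma=(\Sigma^t,\Sigma^w)$ of diagonal matrices with diagonal entries $\pm1$ such that $\Sigma^t\hat z\ge0$ and $\Sigma^w\hat w\ge0$. The branch problem of (I-NLP) has $\Sigma^tz$ in place of $|z|$ and the additional constraint $\Sigma^tz\ge0$. In the branch problem of (E-NLP), $z$ is treated in this way, and so is $z^w$ with $\Sigma^w$.

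Branch problems are smooth. They carry the usual linearized cone, obtained by linearizing the equations and the active inequalities.

## 3 Counterpart MPCCs and a Common Lifting

### 3.1 Counterpart MPCCs

**Definition 3.1 (Counterpart MPCCs and Their Branch Problems).** The counterparts minimize $f(t)$ over $(t,u,v)$ and over $(t,w,u,v,u^w,v^w)$, respectively, subject to

$$\begin{gathered}c_{\mathcal E}(t,u+v)=0,\quad c_{\mathcal I}(t,u+v)\ge0,\quad c_{\mathcal Z}(t,u+v)=u-v,\\ 0\le u\perp v\ge0,\end{gathered}\tag{I-MPCC}$$

$$\begin{gathered}c(t,u+v)=(0,\ u^w+v^w,\ u-v),\quad w=u^w-v^w,\\ 0\le u\perp v\ge0,\quad 0\le u^w\perp v^w\ge0.\end{gathered}\tag{E-MPCC}$$

At the reference point, $(u,v)$ and $(u^w,v^w)$ are the positive and negative parts of $\hat z$ and $\hat w$.

In the *MPCC-linearized cones*, the complementarity constraints are replaced by $(\delta u,\delta v)\in\mathcal T_\perp(\hat z)$ and $(\delta u^w,\delta v^w)\in\mathcal T_\perp(\hat w)$, and the other constraints are linearized as usual. The cone $\mathcal T_\perp(a)$ is given by

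$$\delta v_i=0\ \text{ if }a_i>0,\qquad \delta u_i=0\ \text{ if }a_i<0,\qquad 0\le\delta u_i\perp\delta v_i\ge0\ \text{ if }a_i=0.$$

In the *branch problems*, complementarity is replaced by $u_i\ge0=v_i$ if $\Sigma^t_{ii}=1$ and by $u_i=0\le v_i$ if $\Sigma^t_{ii}=-1$. The pair $(u^w,v^w)$ is treated likewise with $\Sigma^w$.

Let $X$ be any of the four formulations. We denote its feasible set by $F_X$, and its tangent and linearized cones at the reference point by $T_X$ and $L_X$. For its branch problems we write $F_X^\Sigma$, $T_X^\Sigma$ and $L_X^\Sigma$.

**Definition 3.2 (Abadie's and Guignard's Conditions).** *Abadie's condition* for $X$ is $T_X=L_X$, and *Guignard's condition* is $T_X^*=L_X^*$. They are called AKQ and GKQ (kink qualifications) for the abs-normal NLPs, and MPCC-ACQ and MPCC-GCQ for the MPCCs. The same conditions for a branch problem are called ACQ and GCQ.

### 3.2 The Common Lifting

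We give both absolute values a variable of their own. With $p=(t,z,\zeta,w,\omega)$ and $\delta=(\delta t,\delta z,\delta\zeta,\delta w,\delta\omega)$, let

$$\begin{aligned}F&=\{p:\ \zeta=|z|,\ \ \omega=|w|,\ \ c(t,\zeta)=(0,\omega,z)\},\\ L&=\{\delta:\ \delta\zeta=|\delta z|_{\hat z},\ \ \delta\omega=|\delta w|_{\hat w},\ \ c'(\delta t,\delta\zeta)=(0,\delta\omega,\delta z)\}.\end{aligned}$$

Put $\hat p=(\hat t,\hat z,|\hat z|,\hat w,|\hat w|)$ and $T=\mathcal T(F,\hat p)$. For a branch $\Sigma$, let $F^\Sigma$ and $L^\Sigma$ be the intersections of $F$ and $L$ with the subspace $\{\zeta=\Sigma^tz,\ \omega=\Sigma^ww\}$, and put $T^\Sigma=\mathcal T(F^\Sigma,\hat p)$. Then

$$T^\Sigma\subseteq T\qquad\text{and}\qquad L=\bigcup\nolimits_\Sigma L^\Sigma .\tag{3.1}$$

For the second relation, given $\delta\in L$, choose the free signs of $\Sigma$ to match those of $\delta z$ and $\delta w$.

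The linear map

$$Q_\Sigma\,p=(t,z,\zeta,\Sigma^w\omega,\omega)$$

resets the signs of the slacks. It maps $F$ into $F$ and fixes every point of $F^\Sigma$ and $L^\Sigma$, including $\hat p$.

To each formulation we assign a linear map $A_X$, which sends $\hat p$ to the reference point of $X$.

| $X$ | $A_X\,p$ | retained variables |
|---|---|---|
| I-NLP | $(t,z)$ | $t,z$ |
| E-NLP | $(t,w,z,w)$ | $t,z,w$ |
| I-MPCC | $\big(t,\frac{\zeta+z}2,\frac{\zeta-z}2\big)$ | $t,z,\zeta$ |
| E-MPCC | $\big(t,w,\frac{\zeta+z}2,\frac{\zeta-z}2,\frac{\omega+w}2,\frac{\omega-w}2\big)$ | $t,z,\zeta,w,\omega$ |

In each row, $A_Xp$ and the retained variables are linear functions of each other.

**Lemma 3.3 (Feasible Sets and Linearized Cones).** *For every $X$ we have $F_X=A_XF$ and $L_X=A_XL$. The same holds with a superscript $\Sigma$ on all sets.*

*Proof.* Under the invertible substitution $z=u-v$, $\zeta=u+v$ we have, component by component,

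$$\zeta=|z|\iff0\le u\perp v\ge0,\qquad \delta\zeta=|\delta z|_{\hat z}\iff(\delta u,\delta v)\in\mathcal T_\perp(\hat z).\tag{3.2}$$

Adding the equation $\zeta=\Sigma^tz$ turns the two sides of the first equivalence into the branch constraints: $\zeta=\Sigma^tz\ge0$ on the left, and those of Definition 3.1 on the right. Adding $\delta\zeta=\Sigma^t\delta z$ turns the two sides of the second into the linearizations of these constraints. The same applies to $(w,\omega)$. This proves the claims for (E-NLP) and (E-MPCC).

For the other two formulations we must also eliminate $w$ and $\omega=c_{\mathcal I}(t,\zeta)$. The equation $\omega=|w|$ forces $\omega\ge0$, and $\delta\omega=|\delta w|_{\hat w}$ forces $\delta\omega_i\ge0$ for $i\in\mathcal A$. Conversely, under these sign conditions $w=\Sigma^w\omega$ and $\delta w=\Sigma^w\delta\omega$ are solutions, for any branch. So elimination leaves exactly $c_{\mathcal I}(t,\zeta)\ge0$ and $c'_{\mathcal A}(\delta t,\delta\zeta)\ge0$, respectively. ∎

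**Lemma 3.4 (Tangent Cones).** *We have $T\subseteq L$. For every $X$ we have $T_X=A_XT$ and*

$$A_X\delta\in T_X\iff\delta\in T\qquad\text{for all }\delta\in L.\tag{3.3}$$

*The same holds with a superscript $\Sigma$ on all cones.*

*Proof.* Write complementarity as $u+v=|u-v|$, using (3.2). Then every constraint is composed of $C^1$ maps and absolute values. Expand the equations and active inequalities along a sequence that defines a tangent vector, using Taylor's formula and (1.1). The first order terms are the conditions that define the linearized cone. Hence $T\subseteq L$ and $T_X\subseteq L_X$.

In (3.3), the implication "⇐" is (1.2). For "⇒", choose $\Sigma$ with $\delta\in L^\Sigma$. Since $F_X=A_XF$ and every formulation retains $t$ and $z$, there are $\tau_k\searrow0$ and $p_k\in F$ with

$$(t_k,z_k)=(\hat t,\hat z)+\tau_k(\delta t,\delta z)+o(\tau_k).$$

Replace $p_k$ by $Q_\Sigma p_k\in F$. Because $\delta\in L^\Sigma$, we obtain in turn

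$$\begin{aligned}\zeta_k&=|z_k|&&=|\hat z|+\tau_k\,\delta\zeta+o(\tau_k),\\ \omega_k&=c_{\mathcal I}(t_k,\zeta_k)&&=|\hat w|+\tau_k\,\delta\omega+o(\tau_k),\\ w_k&=\Sigma^w\omega_k&&=\hat w+\tau_k\,\delta w+o(\tau_k).\end{aligned}$$

Thus $\delta\in T$. Since $T_X\subseteq L_X=A_XL$, the equivalence (3.3) gives $T_X=A_XT$.

For a branch, use the same argument with the given $\Sigma$. Then $p_k\in F^\Sigma$, and $Q_\Sigma$ leaves $p_k$ unchanged. ∎

## 4 Relations of Kink Qualifications and MPCC Constraint Qualifications

### 4.1 The Main Theorem

The following theorem comprises all relations in [11, Figure 1].

**Theorem 4.1 (Abadie's and Guignard's Conditions for the Four Formulations).**

- **(a)** *AKQ for (I-NLP), AKQ for (E-NLP), MPCC-ACQ for (I-MPCC) and MPCC-ACQ for (E-MPCC) are equivalent.*
- **(b)** *MPCC-GCQ for (E-MPCC) implies both GKQ for (E-NLP) and MPCC-GCQ for (I-MPCC). Each of these implies GKQ for (I-NLP).*
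- **(c)** *For each branch $\Sigma$, ACQ holds for one of the four branch problems if and only if it holds for all four. The same is true of GCQ.*
- **(d)** *If ACQ (GCQ) holds for all branch problems of a formulation, then Abadie's (Guignard's) condition holds for that formulation.*
- **(e)** *None of these conditions depends on the choice of $\hat w$, up to relabeling the branches.*

*Proof.* By Lemma 3.3 and (3.3), Abadie's condition for $X$ says

$$T=L.\tag{A}$$

The maps $\delta\mapsto\eta^TA_X\delta$ are exactly the linear forms in the variables retained by $X$. We call them *$X$-forms*. Since $T_X=A_XT$, $L_X=A_XL$ and $T\subseteq L$, Guignard's condition for $X$ says

$$\text{every $X$-form that is nonnegative on $T$ is nonnegative on $L$.}\tag{G}$$

ACQ and GCQ for a branch problem are (A) and (G) with $T^\Sigma,L^\Sigma$ in place of $T,L$.

(a) Condition (A) does not involve $X$.

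(b) Retaining fewer variables leaves fewer forms to test in (G).

(c) The condition $T^\Sigma=L^\Sigma$ does not involve $X$. On $L^\Sigma\supseteq T^\Sigma$, the components

$$\delta\zeta=\Sigma^t\delta z,\qquad\delta\omega=c'_{\mathcal I}(\delta t,\delta\zeta),\qquad\delta w=\Sigma^w\delta\omega$$

are linear functions of $(\delta t,\delta z)$. So the four classes of forms have the same restrictions to $L^\Sigma$, and the four tests coincide.

(d) Use (3.1). Under ACQ we get $L=\bigcup_\Sigma T^\Sigma\subseteq T$. Under GCQ, an $X$-form that is nonnegative on $T$ is nonnegative on each $T^\Sigma$, hence on each $L^\Sigma$, hence on $L$.

(e) Any other slack is $S\hat w$, where $S$ is diagonal with diagonal entries $\pm1$. The linear involution $w\mapsto Sw$ preserves $F$ and each class of forms. It carries the cones at $\hat p$ to the cones at the new point, with $\Sigma^w$ replaced by $\Sigma^wS$. ∎

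### 4.2 The Converse Implications

The converses of the four implications in (b) were left open in [11]. One of them holds.

**Theorem 4.2 (MPCC-GCQ for (I-MPCC) ⟺ MPCC-GCQ for (E-MPCC)).** *The two counterpart MPCCs either both satisfy MPCC-GCQ or both violate it.*

*Proof.* By Theorem 4.1(b), it suffices to assume (G) for (I-MPCC) and prove it for (E-MPCC). Let $\ell$ be any linear form that is nonnegative on $T$. Let $\delta\in L$, and choose $\Sigma$ with $\delta\in L^\Sigma$.

By (1.2) we have $Q_\Sigma T\subseteq T$, so $\ell\circ Q_\Sigma$ is nonnegative on $T$. This form does not involve $\delta w$, and $\delta\omega=c_{\mathcal I}'(\delta t,\delta\zeta)$ holds on $L$. Hence it agrees on $L\supseteq T$ with an (I-MPCC)-form, and by assumption it is nonnegative on $L$. Therefore $\ell(\delta)=\ell(Q_\Sigma\delta)\ge0$. ∎

Guignard's conditions thus form a chain:

$$\text{(E-MPCC)}\iff\text{(I-MPCC)}\ \Longrightarrow\ \text{(E-NLP)}\ \Longrightarrow\ \text{(I-NLP)}.\tag{4.1}$$

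**Theorem 4.3 (The Other Converses Fail).** *Neither one-sided implication in (4.1) can be reversed.*

*Proof.* Take $n=2$, $s=m_1=m_2=1$, and

$$c_{\mathcal E}=t_1t_2,\qquad c_{\mathcal Z}=t_1-t_2,\qquad(\hat t,\hat z)=0.$$

For both choices of $c_{\mathcal I}$ below, $F-\hat p$ coincides near $0$ with the closed cone $\{\delta\in L:\delta t_1\delta t_2=0\}$. This cone therefore equals $T$. On $L$ we have $\delta z=\delta t_1-\delta t_2$ and $\delta\zeta=|\delta t_1-\delta t_2|$.

First let $c_{\mathcal I}(t,\zeta)=t_1+t_2-\zeta$, so that $\hat w=0$. On $L$ we have $|\delta w|=2\min(\delta t_1,\delta t_2)$, and $\delta t$ ranges over the nonnegative quadrant. On $T$ it ranges over the two nonnegative half-axes. A form in $\delta t$ that is nonnegative on these half-axes is nonnegative on the quadrant, so GKQ holds for (I-NLP). The form $\delta w$ vanishes on $T$ and takes the values $\pm2$ on $L$ at $\delta t=(1,1)$. So GKQ fails for (E-NLP).

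Now let $c_{\mathcal I}=1$ and $\hat w=1$. On $L$ we have $\delta w=0$, so every (E-NLP)-form reduces to a form in $\delta t$. Here $\delta t$ ranges over the plane on $L$ and over both full axes on $T$. A form that is nonnegative on both axes vanishes, so GKQ holds for (E-NLP). The form $\delta\zeta-\delta t_1$ is nonnegative on $T$ and equals $-1$ on $L$ at $\delta t=(1,1)$. So MPCC-GCQ fails for (I-MPCC). ∎

## 5 First Order Stationarity

In [11], local minimizers are shown to be M-stationary under AKQ and B-stationary under GCQ for all branch problems. Each hypothesis implies GKQ for (I-NLP), and we show that this condition suffices for both conclusions.

**Definition 5.1 (Linearized B-Stationarity).** The reference point of $X$ is *B-stationary* if $f'(\hat t)\delta t\ge0$ on $L_X^\Sigma$ for every branch $\Sigma$.

By Lemma 3.3 and (3.1), this means $f'(\hat t)\delta t\ge0$ on $L$. So the notion is the same for all four formulations.

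**Definition 5.2 (M-Stationarity).** The point $(\hat t,\hat z)$ is *M-stationary* if there is $\lambda=(\lambda_{\mathcal E},-\lambda_{\mathcal I},\lambda_{\mathcal Z})$ such that, with $\mu^\pm=(\partial_2c)^T\lambda\mp\lambda_{\mathcal Z}$:

1. $f'(\hat t)+\lambda^T\partial_1c=0$;
2. $\lambda_{\mathcal I}\ge0$, and $(\lambda_{\mathcal I})_i=0$ for $i\notin\mathcal A$;
3. $\mu_i^+=0$ if $\hat z_i>0$, and $\mu_i^-=0$ if $\hat z_i<0$;
4. if $\hat z_i=0$, then $\mu_i^+\mu_i^-=0$ or both factors are positive.

This is also the M-stationarity system of (I-MPCC), where $\mu^+$ and $\mu^-$ are the multipliers of $u\ge0$ and $v\ge0$.

The step from B- to M-stationarity is known [5], and Harder [8] gave an elementary proof. The penalty argument below is close in spirit to his choice of an extremal multiplier. It uses two classical facts about a convex polyhedral cone $K$.

- *Farkas' lemma:* if $r$ is a linear map and a linear form $\gamma$ is nonnegative on $K\cap\ker r$, then $\gamma+\nu^Tr\ge0$ on $K$ for some $\nu$.
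- *The Frank–Wolfe theorem* [6]: a quadratic function that is bounded below on $K$ attains its infimum there.

**Theorem 5.3 (Minimizers Are B- and M-Stationary under GKQ).** *If $(\hat t,\hat z)$ is a local minimizer of (I-NLP) at which GKQ holds, then it is B-stationary and M-stationary.*

*Proof.* By minimality, $f'(\hat t)\delta t\ge0$ on $T$. By (G) the same holds on $L$, which is B-stationarity.

Let $C$ be the set of all $d=(\delta t,\delta u,\delta v,\delta\omega)$ with $(\delta u,\delta v)\in\mathcal T_\perp(\hat z)$ and $\delta\omega_i\ge0$ for $i\in\mathcal A$. It is a finite union of convex polyhedral cones. Put

$$r(d)=c'(\delta t,\delta u+\delta v)-(0,\delta\omega,\delta u-\delta v),\qquad q(d)=f'(\hat t)\delta t+\tfrac12\|r(d)\|_2^2.$$

If $d\in C$ and $r(d)=0$, then $(\delta t,\delta u,\delta v)\in L_{\text{I-MPCC}}$, so $f'(\hat t)\delta t\ge0$. On each piece of $C$, Farkas' lemma thus gives a vector $\nu$ with

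$$q\ge-\nu^Tr+\tfrac12\|r\|_2^2\ge-\tfrac12\|\nu\|_2^2.$$

By the Frank–Wolfe theorem, $q$ has a minimizer $d$ on $C$.

Set $\lambda=r(d)$. The gradients of $q$ at $d$ with respect to $\delta t,\delta u,\delta v,\delta\omega$ are

$$(f'(\hat t)+\lambda^T\partial_1c)^T,\qquad\mu^+,\qquad\mu^-,\qquad\lambda_{\mathcal I}.$$

Varying one coordinate of $d$ within $C$ gives conditions 1–3. For condition 4, let $\hat z_i=0$. If $\delta u_i>0$, then $\mu_i^+=0$. If $\delta v_i>0$, then $\mu_i^-=0$. If both vanish, either one may be increased, so $\mu_i^+\ge0$ and $\mu_i^-\ge0$. ∎

## 6 Conclusions

The four formulations of [11] differ only in which variables of one lifted set they retain. Abadie's condition does not depend on this choice. Guignard's condition tests the linear forms in the retained variables, and so it can. On a single branch all variables of the linearized cone are linear in $(\delta t,\delta z)$, and the dependence disappears. For the full problems, the valid implications are exactly those given by the chain (4.1).

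## References

[1] M. Benko, On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping, arXiv:1910.13309.

[2] M. Benko and P. Mehlitz, Calmness and calculus: two basic patterns, arXiv:2008.07114.

[3] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216.

[4] M. L. Flegel, *Constraint Qualifications and Stationarity Concepts for Mathematical Programs with Equilibrium Constraints*, dissertation, Universität Würzburg, 2005.

[5] M. L. Flegel and C. Kanzow, A direct proof for M-stationarity under MPEC-GCQ for mathematical programs with equilibrium constraints, in *Optimization with Multivalued Mappings*, Springer, 2006, 111–122.

[6] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.* 3 (1956), 95–110.

[7] A. Griewank, On stable piecewise linearization and generalized algorithmic differentiation, *Optim. Methods Softw.* 28 (2013), 1139–1178.

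[8] F. Harder, A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints, arXiv:2011.04474.

[9] L. C. Hegerhorst-Schultchen, *Optimality Conditions for Abs-Normal NLPs*, dissertation, Leibniz Universität Hannover, 2020.

[10] L. C. Hegerhorst-Schultchen, C. Kirches and M. C. Steinbach, Relations between abs-normal NLPs and MPCCs. Part 1: Strong constraint qualifications, *J. Nonsmooth Anal. Optim.* 2 (2021), 6672; arXiv:2007.14654.

[11] L. C. Hegerhorst-Schultchen, C. Kirches and M. C. Steinbach, Relations between abs-normal NLPs and MPCCs. Part 2: Weak constraint qualifications, *J. Nonsmooth Anal. Optim.* 2 (2021), 6673; arXiv:2007.14653.

[12] L. C. Hegerhorst-Schultchen and M. C. Steinbach, On first and second order optimality conditions for abs-normal NLP, *Optimization* 69 (2020), 2629–2656.
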